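# A Sharp Threshold for Eliminating Mismatches from the Two-way Fixed Effects Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Viewed as a matching estimator, the two-way fixed effects (2FE) regression compares treated observations with other treated observations. We show that these mismatches can cancel exactly. Consider a balanced panel with a binary treatment, no covariates, and any pattern of entry into and exit from treatment. Suppose that, for every treated observation, the treated shares of its unit and its period sum to less than one. We prove that the unweighted 2FE estimator is then a convex combination of two-by-two difference-in-differences comparisons, each with one treated and three control observations. The constant one cannot be raised. Arbitrarily close to it, there are panels in which every treatment effect has positive weight and every such comparison equals one, yet the 2FE estimate can be any number. Under staggered adoption, we also prove that the smallest weight a convex decomposition can give to already-treated controls equals the total negative weight on treatment effects. One cohort leaving treatment can break this equality.

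*Keywords:* difference-in-differences, forbidden comparisons, matching, negative weights, treatment reversal

## 1 Introduction

Imai and Kim (2021) represent the two-way fixed effects (2FE) estimator as a matching estimator. Their representation contains *mismatches*: an observation's counterfactual is imputed partly from observations with its own treatment status. When they remove some mismatches, they obtain a weighted regression. When they remove all of them, they obtain a difference-in-differences (DiD) estimator whose regression weights can be negative. We ask how far mismatches can be removed *without changing the estimator*. We show that all of them can be removed if, for every treated observation, the treated shares of its unit and its period sum to less than one. Units may switch treatment any number of times. We then construct examples showing that this threshold cannot be improved.

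Several authors decompose the 2FE estimator into two-by-two comparisons, under staggered adoption (Goodman-Bacon 2021) and more generally (Strezhnev 2018; Fabre 2025; see also Ishimaru 2026). These decompositions include comparisons with already-treated controls, which Borusyak and Jaravel (2017) call forbidden. A related literature studies the weights on individual treatment effects, which can be negative (de Chaisemartin and D'Haultfœuille 2020). The closest work is de Chaisemartin and D'Haultfœuille (2023, Section 2). They note that these weights are nonnegative when the two treated shares sum to at most one. For staggered adoption, they also note that Goodman-Bacon's forbidden weight overstates the negative weight, and they give a three-group identity that reduces it. We use their identity as a building block.

We go beyond this work in two ways. First, our threshold result concerns the comparisons themselves, and we show that this conclusion is strictly stronger than nonnegativity of the weights. Second, under staggered adoption we find the exact minimum of the forbidden weight over all convex decompositions. To our knowledge, both results are new.

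## 2 The Estimator and Its Two-by-two Comparisons

Consider a balanced panel with $N\ge2$ units, $T\ge2$ periods, a binary treatment $X_{it}$, and an outcome $Y_{it}$. Write $\bar X_i$, $\bar X_t$, and $\bar X$ for the unit, period, and overall treatment means, and let

$$\tilde X_{it}=X_{it}-\bar X_i-\bar X_t+\bar X,\qquad D=NT\sum_{i,t}\tilde X_{it}^2 .$$

We assume $D>0$ throughout. Regressing $Y$ on $X$ with unit and period effects gives

$$\hat\beta=\sum_{i,t}w_{it}Y_{it},\qquad w_{it}=NT\tilde X_{it}/D. \tag{1}$$

The weights of the treated observations sum to one. Their *negative weight* is $\nu=\sum_{X_{it}=1}(-w_{it})_+$, where $x_+=\max(x,0)$.

Define the two-by-two comparison

$$\Delta(i,t;k,r)=Y_{it}-Y_{ir}-Y_{kt}+Y_{kr}.$$

In the terminology of Imai and Kim, $(i,r)$ is a within-unit match for $(i,t)$, $(k,t)$ is a within-time match, and $(k,r)$ is the adjustment observation. Three kinds of comparison matter.

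- $\Delta(i,t;k,r)$ is **mismatch-free** if $X_{it}=1$ and $X_{ir}=X_{kt}=X_{kr}=0$.
- It is **crossing** if $X_{it}=X_{kr}=1$ and $X_{ir}=X_{kt}=0$. The mismatch is then in the adjustment observation.
- $F(i,t;j,s)=-\Delta(i,t;j,s)$ is **forbidden** if $X_{it}=X_{is}=X_{jt}=1$ and $X_{js}=0$. We call $(i,t)$ its *corner*. The corner is the only treated observation that enters with a minus sign.

Let $R_i$ be the set of control periods of unit $i$, and let $K_t$ be the set of control units in period $t$. The known decomposition can be written as

$$D\hat\beta=\sum_{X_{it}=1}\ \sum_{k\in K_t}\ \sum_{r\in R_i}\Delta(i,t;k,r)\;+\sum_{F\text{ forbidden}}F. \tag{2}$$

To verify it, expand the sum, over all two-by-two subpanels, of the double difference of $X$ times the double difference of $Y$. The result is $NT\sum\tilde X_{it}Y_{it}$. The double difference of $X$ is $\pm1$ when one or three observations are treated, $\pm2$ in a crossing, and zero otherwise. Accordingly, each crossing comparison appears twice in Equation (2), once for each of its treated observations.

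The comparisons are in general linearly dependent, so this representation need not be unique. By a *decomposition* we mean any expression of $\hat\beta$, valid for all $Y$, as a nonnegative combination of mismatch-free and forbidden comparisons. Setting $Y=X$ shows that its coefficients sum to one.

Let $\phi$ be the smallest total coefficient on forbidden comparisons in any decomposition, with $\phi=\infty$ if none exists. A treated observation can receive negative weight only as a corner, so

$$\phi\ge\nu. \tag{3}$$

We call the 2FE estimator *mismatch-free* if $\phi=0$. In that case,

$$\hat\beta=\sum_{X_{it}=1,\ w_{it}>0}w_{it}\big\{Y_{it}-\widehat{Y_{it}(0)}\big\},$$

where each $\widehat{Y_{it}(0)}$ is a convex combination of terms $Y_{ir}+Y_{kt}-Y_{kr}$ that involve only control observations. The next proposition explains why this property is useful.

**PROPOSITION 1 (Consequences of a Mismatch-free Representation).**

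*(a) If $\phi=0$, then in every data set $\hat\beta$ lies between the smallest and largest mismatch-free comparisons. If $\phi>0$, there are outcomes for which every mismatch-free comparison is at least one and $\hat\beta<0$.*

*(b) Suppose that $\phi=0$ and $Y_{it}=Y_{it}(X_{it})$, with integrable potential outcomes. Let $\tau_{it}=E\{Y_{it}(1)-Y_{it}(0)\mid X\}$. If every mismatch-free comparison of the array $E\{Y_{it}(0)\mid X\}$ lies in $[\underline\delta,\overline\delta]$, then*

$$E(\hat\beta\mid X)-\sum_{X_{it}=1}w_{it}\tau_{it}\in[\underline\delta,\overline\delta].$$

The claims for $\phi=0$ follow by averaging. If $\phi>0$, Farkas' lemma gives an array $Z$ whose mismatch-free comparisons are all nonnegative and whose 2FE estimate is negative. Taking $Y=X+\lambda Z$ with $\lambda$ large completes the proof.

Thus a mismatch-free 2FE estimator inherits, without amplification, any common bound on the violations of parallel trends in its component comparisons.

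## 3 Elimination of Mismatches under General Treatment Patterns

### 3.1 The Threshold

Let $m_i=\sum_tX_{it}$ and $n_t=\sum_iX_{it}$. For a treated observation $(i,t)$, the proportions of mismatches in Imai and Kim's within-unit and within-time matched sets are

$$p_i=\frac{m_i-1}{T-1},\qquad q_t=\frac{n_t-1}{N-1}.$$

Define the *excess* of this observation by

$$e_{it}=(N-1)(T-1)(p_i+q_t-1)_+ .$$

We use the following condition on the treatment matrix.

**ASSUMPTION 1 (Common Controls).** *For each crossing comparison, either its two units are both untreated in some period, or some unit is untreated in both of its periods.*

One never-treated unit is enough for this assumption, as is one period in which nobody is treated.

**THEOREM 1 (The 2FE Estimator as a Mismatch-free Matching Estimator).** *Under Assumption 1,*

$$\nu\le\phi\le\frac2D\sum_{X_{it}=1}e_{it}. \tag{4}$$

*In particular, the 2FE estimator is mismatch-free if Assumption 1 holds and $p_i+q_t\le1$ for every treated observation. Both conditions hold whenever*

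$$\bar X_i+\bar X_t<1\quad\text{for every treated observation }(i,t). \tag{5}$$

Appendix A gives a constructive proof. A forbidden comparison can be cancelled in two ways. It can be combined with a suitable comparison for its corner observation, or with a forbidden comparison that uses the same two units in opposite roles. Each method can fail. The key point is that the periods that obstruct the first method are the periods that supply partners for the second.

Condition (5) holds, for example, if every unit is treated less than half of the time and fewer than half of the units are treated in each period. It places no limit on the number or timing of switches. Inequality (4) also gives a bound when some observations exceed the threshold.

The amount of cancellation can be large. Suppose that observations are treated independently with probability $\rho\in(0,1/2)$ and that $N=T\to\infty$. In Equation (2), normalize each comparison to equal one at $Y=X$. The mismatch-free, crossing, and forbidden comparisons then have limiting weights $(1-\rho)^2$, $2\rho(1-\rho)$, and $\rho^2$. For $\rho$ near one half, almost three quarters of the weight involves a mismatch. Yet Condition (5) holds with probability tending to one, and then all of these mismatches cancel.

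### 3.2 The Impossibility of a Higher Threshold

The inequality $p_i+q_t\le1$ cannot be relaxed at any panel size or for any pair of treatment counts.

**PROPOSITION 2 (A Lower Bound at Every Point above the Threshold).** *Let $1\le m\le T$ and $1\le n\le N$ be integers with*

$$\frac{m-1}{T-1}+\frac{n-1}{N-1}>1.$$

*There is a design satisfying Assumption 1 in which exactly one treated observation has positive excess, that observation has counts $(m_i,n_t)=(m,n)$, and*

$$\phi\ge\frac1D\sum_{X_{it}=1}e_{it}>0.$$

Appendix C verifies this example and the two below. The proposition also shows that the factor two in (4) cannot be replaced by a constant below one.

The failure in Proposition 2 comes from a negative weight. The next example shows that, just beyond Condition (5), the estimator can fail more severely even though every weight is positive.

**Figure 1. A rotating treatment.** Group 0 has $\ell+1$ units and block 0 has $\ell+1$ periods. Every other group and block has size $\ell$. Entries are treatment indicators.

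| | Block 0 | Block 1 | Block 2 | Block 3 |
|---|:-:|:-:|:-:|:-:|
| Group 0 | 1 | 1 | 0 | 0 |
| Group 1 | 0 | 1 | 1 | 0 |
| Group 2 | 0 | 0 | 1 | 1 |
| Group 3 | 1 | 0 | 0 | 1 |

**PROPOSITION 3 (Arbitrary Bias Just beyond the Threshold).** *For each integer $\ell\ge1$, the design in Figure 1 has $N=T=4\ell+1$. Every treated observation satisfies*

$$\bar X_i+\bar X_t\le1+1/N,\qquad p_i+q_t\le1,\qquad w_{it}>0,$$

*and has at least $\ell^2$ mismatch-free comparisons. For every real number $b$, there are potential outcomes such that:*

1. *every treatment effect equals one;*
2. *every mismatch-free comparison equals one;*
3. *every comparison of four control observations equals zero;*
4. *$\hat\beta=b$.*

Hence the constant in Condition (5) is the best possible, and Assumption 1 cannot be dropped from (4). In this example, parallel trends hold exactly in every mismatch-free comparison and in every two-by-two placebo comparison among controls. The multi-period DiD estimator of Imai and Kim returns the true effect, whereas the error of the 2FE estimator is unrestricted.

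The reason is that the control observations link the groups and blocks in a cycle of length eight. Additivity can fail around this cycle without failing in any two-by-two comparison among controls. Chen, Xi, and Yu (2024) develop this graph view of panel estimators.

## 4 Mismatches and Negative Weights

Above the threshold, an observation's two counts no longer guarantee that mismatches can be eliminated. We now ask when the negative weight is the only obstacle.

### 4.1 Staggered Adoption

Under staggered adoption, the lower bound (3) is always attained.

**THEOREM 2 (Minimum Forbidden Weight Equals Negative Weight).** *If the design has no crossing comparison, then $\phi=\nu$. This holds in particular when $X_{it}$ is nondecreasing in $t$ for every unit.*

Appendix B contains the proof. The theorem reconciles the diagnostics of Goodman-Bacon (2021) and de Chaisemartin and D'Haultfœuille (2020). The former reports the forbidden weight in one decomposition. The latter reports its minimum over all decompositions.

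For example, de Chaisemartin and D'Haultfœuille (2023) describe a subsample of divorce-law data in which all weights on treatment effects are positive but Goodman-Bacon's forbidden weight is 0.06. By Theorem 2, the unweighted 2FE estimator in such a design has a decomposition with no forbidden comparison at all.

### 4.2 Treatment Reversal

When units can leave treatment, the equivalence of $\phi=0$ and $\nu=0$ depends on one pattern:

$$P=\begin{pmatrix}1&1&0\\0&1&1\\0&0&1\end{pmatrix}.$$

It arises, for example, when three units adopt in turn and the first has left treatment by the time the third enters.

**THEOREM 3 (The Only Obstruction besides Negative Weights).** *Suppose that Assumption 1 holds and that no three units and three periods, taken in any order, have treatment matrix $P$. Then $\phi=0$ if and only if $\nu=0$.*

This result is also proved in Appendix B. Among designs that satisfy Assumption 1, it covers those in which the sets of treated periods of any two units are nested or disjoint. The next example shows that $P$ must be excluded.

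**Figure 2. Staggered adoption with one exiting cohort.** Entries are treatment indicators.

| | Block 0 (1 period) | Block 1 (4 periods) | Block 2 (20 periods) | Block 3 (10 periods) |
|---|:-:|:-:|:-:|:-:|
| Group 0 (1 unit) | 0 | 0 | 0 | 0 |
| Group 1 (10 units) | 0 | 1 | 1 | 0 |
| Group 2 (20 units) | 0 | 0 | 1 | 1 |
| Group 3 (4 units) | 0 | 0 | 0 | 1 |

**PROPOSITION 4 (Positive Weights with Unavoidable Mismatches).** *The design in Figure 2 has a never-treated unit and an untreated first period, and every treated observation has $w_{it}>0$. Nevertheless, $\phi\ge11/2015$.*

By Proposition 1, the 2FE estimate in this design can be negative when every mismatch-free comparison is at least one. With treatment reversal, therefore, checking the signs of the weights does not establish that the regression averages valid DiD comparisons.

## 5 Concluding Remarks

We have shown that mismatches can belong to a representation of the 2FE estimator without being essential to the estimator. In a balanced panel satisfying Condition (5), all of them cancel, and no regression weights are needed. Just beyond that threshold, the estimate need not be determined by the mismatch-free comparisons at all.

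These results do not make the 2FE estimator nonparametric, and they do not contradict the algebraic results of Imai and Kim. Our decompositions still use adjustment observations. They also use nonadjacent periods, including control periods that follow treatment. A causal interpretation therefore requires parallel trends over those horizons and the absence of carryover effects. The estimand is the $w$-weighted average effect, which in general differs from the average effect on the treated.

The best constant in (4) lies between one and two, and we have not determined it. Extensions to unbalanced panels and to regressions with covariates also remain open.

## Appendix A. Proof of Theorem 1

Let $\mathcal C$ be the set of nonnegative combinations of mismatch-free comparisons. Each identity in the following lemma is checked by expanding both sides. Equation (6) is the identity of de Chaisemartin and D'Haultfœuille (2023, footnote 10 of the arXiv version). Equation (7) is its counterpart with units and periods exchanged.

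**LEMMA 1 (Exchange Identities).**

*(a) Under Assumption 1, a crossing comparison $\Delta(i,t;k,r)$ is the sum of a mismatch-free comparison for $(i,t)$ and one for $(k,r)$. It equals $\Delta(i,t;k,s)+\Delta(k,r;i,s)$ if $X_{is}=X_{ks}=0$, and it equals $\Delta(i,t;j,r)+\Delta(k,r;j,t)$ if $X_{jt}=X_{jr}=0$.*

*(b) If $F(i,t;j,s)$ and $F(j,t;i,r)$ are forbidden, their sum is the crossing comparison $\Delta(i,s;j,r)$.*

*(c) For any indices,*

$$F(i,t;j,s)+\Delta(i,t;k,r)=\Delta(j,t;k,r)+\Delta(i,s;j,r), \tag{6}$$

$$F(i,t;j,s)+\Delta(i,t;k,r)=\Delta(j,t;k,s)+\Delta(i,s;k,r). \tag{7}$$

Call a forbidden $F(i,t;j,s)$ and a pair $(k,r)\in K_t\times R_i$ *compatible* if $X_{jr}=0$ or $X_{ks}=0$. In the first case, each term on the right of (6) is mismatch-free or crossing. In the second case, the same holds for (7). Under Assumption 1, compatibility therefore implies

$$F(i,t;j,s)+\Delta(i,t;k,r)\in\mathcal C.$$

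For a treated observation $(i,t)$, write

$$a_i=m_i-1,\qquad A_i=T-m_i,\qquad b_t=n_t-1,\qquad B_t=N-n_t,$$

and let $M_{it}=\max(a_ib_t,A_iB_t)$. Since $pq-(1-p)(1-q)=p+q-1$, we have $e_{it}=(a_ib_t-A_iB_t)_+$.

We start from Equation (2), in which every listed term has coefficient one. The two appearances of a crossing comparison count as separate terms.

**Step 1: Families of forbidden comparisons.** Let $U_{ij}=\{s:X_{is}=1,X_{js}=0\}$. A forbidden comparison has exactly one period in which both of its units are treated. The forbidden comparisons thus split into families indexed by an unordered pair $\{i,j\}$ and a period $t$ with $X_{it}=X_{jt}=1$. Such a family consists of

$$F(i,t;j,s),\ s\in U_{ij},\qquad\text{and}\qquad F(j,t;i,r),\ r\in U_{ji}.$$

Label the units so that $u=|U_{ij}|\ge v=|U_{ji}|$. If $u=v$, the sum of the family lies in $\mathcal C$ by Lemma 1(a) and (b). Suppose from now on that $u>v$. Then $a_i\ge u\ge1$ and $b_t\ge1$, so $M_{it}>0$.

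**Step 2: Cancellation.** For $s\in U_{ij}$, let $g_s$ be the number of pairs $(k,r)$ compatible with $F(i,t;j,s)$. An incompatible pair has $r\in U_{ji}$ and has a unit $k\ne i$ that is treated in period $s$. Hence

$$A_iB_t-vb_s\le g_s\le A_iB_t. \tag{8}$$

Put $G=\sum_{s\in U_{ij}}g_s/M_{it}$, and choose $\theta\in[0,1]$ with $\theta G=\min(G,u-v)$. For every $s\in U_{ij}$ and every compatible $(k,r)$, take weight $\theta/M_{it}$ from both $F(i,t;j,s)$ and $\Delta(i,t;k,r)$. Replace these two pieces by their sum, which lies in $\mathcal C$.

This can be done for all families at once. A forbidden comparison gives up at most $A_iB_t/M_{it}\le1$. A term $\Delta(i,t;k,r)$ is used only by forbidden comparisons with corner $(i,t)$. There are at most $a_ib_t$ of these, so it gives up at most $a_ib_t/M_{it}\le1$.

The comparisons $F(i,t;j,s)$ in the family now have total weight $v+(u-v-G)_+$. The comparisons $F(j,t;i,r)$ still have total weight $v$. Pair weight $v$ from each side using Lemma 1(b). The forbidden weight remaining in the family is

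$$L_{ijt}=(u-v-G)_+.$$

**Step 3: The remainder.** By (8),

$$u-v-G\le u\Big(1-\frac{A_iB_t}{M_{it}}\Big)+v\Big(\frac{1}{M_{it}}\sum_{s\in U_{ij}}b_s-1\Big). \tag{9}$$

Let $S_i$ be the set of treated periods of unit $i$, and put $E_{it}=\sum_{s\in S_i\setminus\{t\}}e_{is}$. For $s\in S_i$, the definition of the excess gives

$$0\le b_s\le(N-1)(1-p_i)+\frac{e_{is}}{T-1}.$$

The set $U_{ij}$ is contained in $S_i\setminus\{t\}$, which has $(T-1)p_i$ elements. Therefore,

$$\sum_{s\in U_{ij}}b_s\le(N-1)(T-1)p_i(1-p_i)+\frac{E_{it}}{T-1}\le M_{it}+\frac{E_{it}}{T-1}.$$

The last step uses $p(1-p)\le\max\{pq,(1-p)(1-q)\}$, which holds because either $q\ge1-p$ or $1-q\ge p$.

Substitute this bound into (9), and use $u\le a_i$, $v\le T-1$, and $M_{it}\ge a_ib_t$. We obtain

$$L_{ijt}\le a_i\Big(1-\frac{A_iB_t}{M_{it}}\Big)+\frac{E_{it}}{a_ib_t}.$$

For fixed $(i,t)$, there are at most $b_t$ choices of $j$. Moreover, $a_ib_t(1-A_iB_t/M_{it})=e_{it}$. Thus

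$$\sum_jL_{ijt}\le e_{it}+E_{it}/a_i.$$

Finally, $\sum_{t\in S_i}E_{it}=a_i\sum_{s\in S_i}e_{is}$, and a unit with $a_i=0$ has no corners. The total remaining forbidden weight is therefore at most $2\sum_{X_{it}=1}e_{it}$. Split all remaining crossing comparisons by Lemma 1(a) and divide by $D$. Together with (3), this proves (4).

**Step 4: Condition (5).** Since $p_i\le\bar X_i$ and $q_t\le\bar X_t$, Condition (5) makes every excess zero. Now consider a crossing comparison $\Delta(i,t;k,r)$. Adding (5) at $(i,t)$ and $(k,r)$ shows that $m_i+m_k<T$ or $n_t+n_r<N$. In the first case, the two units share a control period. In the second, the two periods share a control unit. Hence Assumption 1 holds. ∎

## Appendix B. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Without crossings, Equation (2) divided by $D$ is a decomposition. The set of decompositions is compact, so we may choose one that attains $\phi$.

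We claim that no corner of a comparison used in this decomposition has a positive sign in another comparison that is used. Suppose otherwise. Let the two comparisons be $F(i,t;j,s)$ and $H$. Since $Y_{it}$ has coefficient $+1$ in $H$, we can write $H=\Delta(i,t;k,r)$. Since $H$ equals one at $Y=X$, we have $X_{kr}=X_{ir}+X_{kt}$. There are two cases.

*Case 1: $X_{kt}=0$.* Then $X_{kr}=X_{ir}$. Also $X_{ks}=0$, because otherwise $\Delta(j,t;k,s)$ would be crossing. In particular, $r\ne s$. On the right of (7), the term $\Delta(j,t;k,s)$ is mismatch-free, and $\Delta(i,s;k,r)$ has the same treatment pattern as $H$.

*Case 2: $X_{kt}=1$.* Then $X_{ir}=0$ and $X_{kr}=1$. Also $X_{jr}=0$, because otherwise $\Delta(i,s;j,r)$ would be crossing. In particular, $j\ne k$. On the right of (6), the term $\Delta(i,s;j,r)$ is mismatch-free, and $\Delta(j,t;k,r)$ has the same treatment pattern as $H$.

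In either case, applying the identity to a small weight $\varepsilon>0$ reduces the forbidden weight by $\varepsilon$. This contradicts minimality and proves the claim.

It follows that, at every corner that is used, $-w_{it}$ equals the total forbidden weight with that corner. Summing gives $\phi\le\nu$, and (3) gives equality. ∎

**Proof of Theorem 3.** By (3), it suffices to show that $\nu=0$ implies $\phi=0$.

Suppose first that all units are treated in some period $t$. The numbers $\tilde X_{it}=\bar X-\bar X_i$ are then nonnegative and sum to zero over $i$, so all $m_i$ are equal. Every family in Step 1 of Appendix A has $u=v$, and thus $\phi=0$. The case of an always-treated unit follows by exchanging units and periods.

In the remaining case, $K_t$ and $R_i$ are nonempty for every treated observation $o=(i,t)$. Splitting the crossings in (2) gives

$$D\hat\beta=\sum_o\sum_{c\in Q_o}\sigma_o(c)\Delta_c+\sum_{F\text{ forbidden}}F.$$

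Here $Q_o$ indexes the mismatch-free comparisons for $o$, the coefficients $\sigma_o(c)$ are nonnegative, and their total $\bar\sigma_o$ is positive by Lemma 1(a).

Let $f_o$ count the forbidden comparisons with corner $o$. Let $h_o$ count those in which $o$ is one of the other two treated observations. Comparing the coefficients of $Y_o$ gives

$$Dw_o=\bar\sigma_o+h_o-f_o. \tag{10}$$

Take a forbidden $F=F(i,t;j,s)$ and a mismatch-free $\Delta_c=\Delta(i,t;k,r)$. They are compatible, since otherwise the units $(j,i,k)$ and periods $(r,t,s)$ would display $P$. Because $X_{kr}=0$, one of (6) and (7) gives

$$F=\Delta'+\Delta''-\Delta_c,$$

where $\Delta'$ is mismatch-free for $(j,t)$ and $\Delta''$ is mismatch-free for $(i,s)$. Fix one such identity for every pair $(F,c)$.

Let $\pi=(\pi_o)$ be any collection of probability distributions on the sets $Q_o$. For each $F$ with corner $o$, average its identities over $c$ using $\pi_o$. This yields

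$$D\hat\beta=\sum_o\sum_{c\in Q_o}\{\mu_o(c;\pi)-f_o\pi_o(c)\}\Delta_c,$$

where $\mu_o(\cdot\,;\pi)$ collects $\sigma_o$ and the contributions of the terms $\Delta'$ and $\Delta''$. It is nonnegative and continuous in $\pi$. Its total mass is $\bar\sigma_o+h_o$ for every $\pi$.

The map $\pi\mapsto\big(\mu_o(\cdot\,;\pi)/(\bar\sigma_o+h_o)\big)_o$ therefore sends a product of simplices continuously into itself. By Brouwer's theorem, it has a fixed point. At that point, Equation (10) shows that the coefficient of $\Delta_c$ is $Dw_o\pi_o(c)$, which is nonnegative. Hence $\phi=0$. ∎

## Appendix C. Verification of the Examples

We use the formula

$$Dw_{it}=NTX_{it}-Nm_i-Tn_t+\sum_km_k. \tag{11}$$

**Proof of Proposition 2.** The hypothesis forces $m,n\ge2$. Treat unit 1 in the last $m$ periods, treat units $2,\dots,n$ in period $T$ only, and treat nobody else. There are no crossings, so Assumption 1 holds. There is a forbidden comparison, so $D>0$.

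Every treated observation other than $(1,T)$ has $p_i=0$ or $q_t=0$, and hence has zero excess. By (11),

$$Dw_{1T}=(T-m)(N-n)-(m-1)(n-1)=-e_{1T}<0.$$

The result follows from (3). ∎

**Proof of Proposition 3.** All $m_i$ and $n_t$ equal $2\ell$ or $2\ell+1$. This gives $p_i+q_t\le1$ and $\bar X_i+\bar X_t\le1+1/N$. For a treated observation, it follows that $\tilde X_{it}\ge\bar X-1/N>0$.

Read group and block labels modulo four. A treated observation in group $g$ and block $g$ has mismatch-free comparisons using group $g+1$ and block $g+3$. One in group $g$ and block $g+1$ has them using group $g-1$ and block $g+2$. Each choice supplies at least $\ell^2$ comparisons.

For $g,h\in\{0,1,2,3\}$, let $Z=\mathbf 1\{h>g\}$ on group $g$ and block $h$. We show that $Z$ has zero double difference on every two-by-two subpanel with at most one treated observation.

- Two units in the same group have identical rows of $Z$.
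- For two units in cyclically adjacent groups, the difference between their rows of $Z$ is constant outside the block in which both are treated. The subpanel cannot use that block.
- Two units in opposite groups have exactly one treated observation in each period, so they form no such subpanel.

Set $Y(0)=\lambda Z$ and $Y(1)=Y(0)+1$. Claims 1–3 then hold for every $\lambda$.

Let $z_{i\cdot}$ and $z_{\cdot t}$ denote the row and column sums of $Z$. Direct counting gives

$$\sum X_{it}Z_{it}=3\ell^2+\ell,\qquad \sum X_{it}=8\ell^2+4\ell+1,\qquad \sum Z_{it}=6\ell^2+3\ell,$$

$$\sum_im_iz_{i\cdot}=12\ell^3+9\ell^2+3\ell,\qquad \sum_tn_tz_{\cdot t}=12\ell^3+7\ell^2+\ell.$$

By (11),

$$\begin{aligned}D\sum w_{it}Z_{it}&=(4\ell+1)^2(3\ell^2+\ell)-(4\ell+1)(24\ell^3+16\ell^2+4\ell)\\&\quad+(8\ell^2+4\ell+1)(6\ell^2+3\ell)\\&=-3\ell^2.\end{aligned}$$

Hence $\hat\beta=1-3\ell^2\lambda/D$, which takes every real value as $\lambda$ varies. ∎

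**Proof of Proposition 4.** Here $N=T=35$, and 880 observations are treated. Index cells by (group, block). Equation (11) gives the following values.

| Cell | (1,1) | (1,2) | (2,2) | (2,3) | (3,3) | (3,1) |
|---|:-:|:-:|:-:|:-:|:-:|:-:|
| Treatment | 1 | 1 | 1 | 1 | 1 | 0 |
| Observations | 40 | 200 | 400 | 200 | 40 | 16 |
| $Dw_{it}$ | 915 | 215 | 5 | 215 | 915 | 180 |

All treated weights are positive, and summing over the treated observations gives $D=161{,}200$.

Let $Z$ equal $1$ on cell $(2,2)$, $-1$ on cell $(3,1)$, and zero elsewhere. Then

$$\sum w_{it}Z_{it}=\frac{400\cdot5-16\cdot180}{161{,}200}=-\frac{11}{2015}.$$

In a mismatch-free comparison of $Z$, a negative contribution can arise only if the adjustment observation lies in cell $(3,1)$. The treated observation must then belong to a group that is untreated in block 1 and to a block in which group 3 is untreated. The only such treated cell is $(2,2)$, which contributes $+1$. So every mismatch-free comparison of $Z$ is nonnegative.

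In a forbidden comparison of $Z$, only the corner can make a negative contribution, so the comparison is at least $-1$. Evaluating an optimal decomposition at $Z$ gives $-11/2015\ge-\phi$. ∎
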